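\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}

\renewcommand{\phi}{\varphi}
\newcommand{\Co}{{\mathbb C}}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Almost all products are forbidden]{Almost all products of real $2\times 2$ matrices are forbidden}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A product is called forbidden if no choice of matrices makes it the strict maximizer of the normalized spectral radius, isospectral products being identified. Vladimirov proved that $AABABABB$ is forbidden for pairs of real $2\times 2$ matrices and conjectured that almost all long products are forbidden. We prove this conjecture for real matrices: every product that contains the block $ABABABBAAB$ is forbidden for real pairs, so the fraction of products of length $N$ that are not forbidden tends to zero exponentially. A longer block does the same for any finite number of real $2\times 2$ matrices. We also prove that $AABABABB$ is forbidden for pairs of complex $2\times 2$ matrices, as one of an exponentially large family of products, and that $AAABABBB$ is forbidden for real pairs.
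\end{abstract}

\maketitle

\section{Joint spectral radius}

All matrices in this paper have size $2\times 2$. Fix a tuple $S=(A_1,\dots,A_m)$, $m\ge 2$. To a word $w=i_1\dots i_n$ of length $|w|=n$ in the alphabet $\{1,\dots,m\}$ we assign the product $P(w)=A_{i_1}\cdots A_{i_n}$ and, if $n\ge1$, its {\em normalized spectral radius}
$$
\bar\rho(w)=\rho(P(w))^{1/n},
$$
where $\rho$ is the usual spectral radius. The supremum $\rho(S)$ of these numbers is the {\em joint spectral radius} of $S$, see \cite{Jun09}. A word that attains the supremum is a {\em spectrum maximizing product}, or SMP. We write $A=A_1$ and $B=A_2$. The main case is that of pairs, $m=2$.

Bochi and Laskawiec \cite[Question 5.3]{BL23} asked which words can be essentially unique SMPs of a pair. They expected that many words cannot, but had no example. Vladimirov \cite{Vla24} proved that $AABABABB$ is an example for real pairs. We show that for real matrices almost every word is an example, and we extend Vladimirov's theorem to complex matrices.

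\section{Words}

Two words are {\em isospectral} if their products have equal spectra for every complex tuple. Such words contain each letter the same number of times. Every word is isospectral to its cyclic shifts, and a binary word $w$ is also isospectral to its mirror image $\tilde w$, see \cite{Sou79} or \cite[Proposition 3.4]{BL23}.

A word is {\em primitive} if it is not a proper power. Following \cite{Vla24}, a primitive word $w$ is a {\em unique SMP} for $S$ if $\bar\rho(w)>\bar\rho(u)$ for all primitive $u$ not isospectral to $w$. As in the main theorem of \cite{Vla24}, we shall rule out a weaker property, in which longer words do not take part in the comparison.

\begin{defi}
A word $w$ is a {\em single maximum} for $S$ if $\bar\rho(w)>\bar\rho(u)$ for every nonempty word $u$ with $|u|\le |w|$ that is not isospectral to $w$. A word is {\em forbidden} for a class of tuples if it is a single maximum for no tuple of this class. A word $p$ is a {\em forbidden pattern} for the class if all words that contain $p$ as a block of consecutive letters are forbidden.
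\end{defi}

A proper power has the same normalized spectral radius as its primitive root, which is shorter. Hence a unique SMP is a single maximum, and a forbidden word is never a unique SMP. Isospectral words are single maxima for the same tuples.

Much is known about SMPs in special regions of the space of real pairs. Laskawiec \cite{Las24} described them in four such regions. Gao \cite{Gao25} proved that the maximizing measure of a so-called balanced pair is Sturmian, building on the work of J\o rgensen and Smith \cite{JS90}; see also \cite{PS20}. These results leave out open sets of pairs with more complicated SMPs, such as the one found in \cite{BL23}. A proof that a word is forbidden has to cover these sets too.

\section{Forbidden words and patterns}

The main theorem of \cite{Vla24} says that $11212122$ is forbidden for real pairs. To our knowledge, no word outside its isospectral class has been proved to be forbidden. The existence of forbidden patterns is left open in \cite[Section 11]{Vla24}, with the conjecture that the fraction of forbidden words tends to $1$. Our main result settles both matters for real matrices.

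\begin{thm}\label{T1}
If a binary word $x$ is not a palindrome, then $xxx\tilde xx$ is a forbidden pattern for real pairs. In particular,
$$
p=1212122112
$$
is such a pattern. Among the binary words of length $N$, the fraction of those that are not forbidden for real pairs is at most $(255/256)^{\lfloor N/10\rfloor}$.
\end{thm}

The number of matrices is not essential.

\begin{thm}\label{T2}
There is a binary word of length $60$ that is a forbidden pattern for real $m$-tuples, for all $m\ge2$. Hence, among the words of length $N$ in $m$ letters, the fraction of those that are not forbidden for real $m$-tuples is at most $(1-m^{-60})^{\lfloor N/60\rfloor}$.
\end{thm}

The next theorem removes the assumption of real entries from Vladimirov's result, as his experiments suggested should be possible.

\begin{thm}\label{T3}
If $x$ and $x'$ are distinct isospectral binary words, then $xxxx'$ is forbidden for complex pairs. In particular, $11212122$ is forbidden for complex pairs.
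\end{thm}

The last claim is the case $x=12$, $x'=21$, up to a cyclic shift. More generally, let $x$ be any word of length $k$ that contains both letters, and let $x'$ be its cyclic shift by one letter. We obtain $2^k-2$ forbidden words of length $4k$. They are primitive: if $xxxx'$ were a proper power, the periodicity theorem of Fine and Wilf \cite{FW65}, applied to $xxx$, would give $x'=x$.

The experiments in \cite{Vla24} singled out exactly one more isospectral class of length at most $8$, for which no proof was given.

\begin{thm}\label{T4}
The word $11121222$ is forbidden for real pairs.
\end{thm}

From \cite{Vla24} we take the idea of working with two matrices of equal trace and determinant, such as $AB$ and $BA$, and also the three competing products used for Theorem \ref{T3}. Improving a word by replacing one of its blocks is the method of \cite{JS90,PS20,Gao25}, where it is applied to pairs with an invariant cone. The main new ingredient is the identity (\ref{I3}), which together with (\ref{I1}) and (\ref{I2}) makes such a replacement possible without any cone. None of the proofs relies on a computer.

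\section{Spectral radius and trace}

We record two standard ways of reading the spectral radius from the trace.

\begin{lem}\label{Lreal}
Let $M$ be real and $d=\det M\in(-1,1)$. Then $1-\rho(M)$ and $1+d-|\tr M|$ are both positive, both zero, or both negative.
\end{lem}

\begin{proof}
The characteristic polynomial satisfies $\chi(\pm1)=1+d\mp\tr M$. If the eigenvalues are not real, both values are positive and $\rho(M)=\sqrt d<1$. If they are real, one of them lies in $(-1,1)$. Call the other one $\lambda$. Then $\chi(1)$ has the sign of $1-\lambda$ and $\chi(-1)$ has the sign of $1+\lambda$.
\end{proof}

For $r>1$ consider the solid ellipse
$$
E_r=\{rs+\bar s/r:\ s\in\Co,\ |s|\le1\}
$$
with semiaxes $r\pm1/r$. It is convex, it is symmetric about $0$, and it contains the segment $[-2,2]$.

\begin{lem}\label{Lell}
Let $M$ be complex and $\det M=1$. Then $\rho(M)\le r$ if and only if $\tr M\in E_r$. If $M$ and $M'$ are real with determinant $1$ and $\rho(M)<\rho(M')$, then $|\tr M|<|\tr M'|$.
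\end{lem}

\begin{proof}
With $\rho=\rho(M)$ we have $\tr M=\rho s+\bar s/\rho$, $|s|=1$. This point lies on the boundary of $E_\rho$, or in $[-2,2]$ if $\rho=1$, and both semiaxes strictly increase with $\rho$. For the second claim, $\rho(M')>1$ forces $M'$ to have real eigenvalues, so $|\tr M'|=\rho(M')+1/\rho(M')>\rho+1/\rho\ge|\tr M|$.
\end{proof}

Applying the lemma to $M$ and $M^2$, we get
\begin{equation}\label{sq}
z\in E_r\quad\Longrightarrow\quad \pm(z^2-2)\in E_{r^2}.
\end{equation}

\section{Reductions}\label{Sred}

Let $w$ be a single maximum for $S$, and let $|w|\ge2$. Then $\bar\rho(w)>0$. After multiplying all matrices by one positive number we have, for nonempty $u$,
\begin{equation}\label{norm}
\rho(P(w))=1,\qquad
\rho(P(u))\le1\ \text{ if }|u|=|w|,\qquad
\rho(P(u))<1\ \text{ if }|u|<|w|.
\end{equation}

Being a single maximum amounts to finitely many strict inequalities between continuous functions, so it survives small perturbations of $S$. We may therefore assume that any finitely many prescribed nonzero polynomials in the matrix entries do not vanish at $S$, keeping $S$ real if it was real. We call this {\em general position}. The trace and the determinant of any product are nonzero polynomials, as one sees by substituting identity matrices. We need one more example.

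\begin{lem}\label{Lgen}
If $x\ne x'$ are binary words, then $\det(P(x)-P(x'))$ is a nonzero polynomial.
\end{lem}

\begin{proof}
It is classical that $SU(2)$ contains a free group of rank two. Let $A,B$ be its generators. Then $P(x)-P(x')$ represents a nonzero quaternion, so it is invertible.
\end{proof}

The next two lemmas are essentially due to Laskawiec \cite[Sections 5 and 6]{Las24}. We include proofs since we need the second one for single maxima.

\begin{lem}\label{Lsym}
If $U,V$ are real and $\det(UV-VU)>0$, then $U$ and $V$ are both symmetric in some real basis.
\end{lem}

\begin{proof}
The matrix $K=UV-VU$ has zero trace and positive determinant, so in some basis it is a nonzero skew-symmetric matrix. In this basis the equalities $\tr(KU)=\tr(KV)=0$ say that $U$ and $V$ are symmetric.
\end{proof}

\begin{lem}\label{Lsign}
Let a binary word $w$ contain each letter at least twice. Suppose that it is a single maximum for a real pair such that $A$, $B$ and $K=AB-BA$ are invertible. Then $\det A>0$, $\det B>0$ and $\det K<0$.
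\end{lem}

\begin{proof}
Assume (\ref{norm}). The Euclidean operator norm of a symmetric matrix equals its spectral radius. Hence no cyclic shift of $w$ can be cut into shorter words whose products are all symmetric in one basis, for this would give $\rho(P(w))<1$.

If $\det K>0$, Lemma \ref{Lsym} provides such a cutting into single letters. So $\det K<0$. If $\det B<0$, the commutator $KB$ of $AB$ and $B$ has positive determinant, and we can make $AB$ and $B$ symmetric. By the Cayley--Hamilton theorem all matrices $A^kB$, $k\ge0$, are then symmetric. A cyclic shift of $w$ consists of at least two blocks of the form $1^k2$, a contradiction. The case $\det A<0$ is obtained by exchanging the letters.
\end{proof}

\section{Matrix identities}\label{Sid}

Let $C$ and $D$ be matrices with $\det C=\det D=1$ and $\tr C=\tr D=\tau$. Put
$$
J=C-D,\qquad a=\tr C^2=\tau^2-2,\qquad b=-\tr CD,\qquad \kappa=a+b.
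$$
Since $\tr J=0$ and $\tr J^2=2\kappa$, we have $J^2=\kappa I$ and $\kappa=-\det J$. From $C^2=\tau C-I$ and $D^2=\tau D-I$ we get
$$
CJD=C^2D-CD^2=J,\qquad CJC=CJ(D+J)=J+\kappa C.
$$
Next, $\tau J=C^2-(C-J)^2=CJ+JC-\kappa I$, and therefore
$$
JC^2+C^2J=\tau(JC+CJ)-2J=aJ+\tau\kappa I.
$$
Since $C^3-C=aC-\tau I$, these formulas give
\begin{equation}\label{S1}
a\,CJC=JC^2+C^2J+\kappa(C^3-C).
\end{equation}
Substitute here $JC^2=JDC+\kappa C$, $C^2J=CDJ+\kappa C$ and $C^3=CDC+CJC$. The result is
\begin{equation}\label{S2}
-b\,CJC=JDC+CDJ+\kappa(CDC+C).
\end{equation}

Now consider the product $W=CCCDC$ and the five products that differ from it in one factor:
\begin{gather*}
W_1=DCCDC,\qquad W_2=CDCDC,\qquad W_3=CCDDC,\\
W_4=CCCCC,\qquad W_5=CCCDD.
\end{gather*}
The differences $\Delta_i=W-W_i$ are
\begin{gather*}
\Delta_1=JC^2DC,\qquad \Delta_2=CJCDC,\qquad \Delta_4=-C^3JC,\qquad \Delta_5=C^3DJ,\\
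\Delta_3=C^2JDC=CJC=C^3-CDC.
\end{gather*}
Multiply (\ref{S1}) by $DC$ on the right and (\ref{S2}) by $C^2$ on the left:
\begin{align}
a\Delta_2&=\Delta_1+\Delta_3+\kappa(W-CDC),\label{I1}\\
b\Delta_4&=\Delta_3+\Delta_5+\kappa(W+C^3).\label{I2}
\end{align}
Add these equalities and use $C^3-CDC=\Delta_3$ and $2W-\Delta_i=W+W_i$. We arrive at
\begin{equation}\label{I3}
\Delta_1+(2+\kappa)\Delta_3+\Delta_5+a(W+W_2)+b(W+W_4)=0.
\end{equation}
For $a,b\ge0$ this says that $W$ is a convex combination of $W_1$, $W_3$, $W_5$, $-W_2$ and $-W_4$. Finally, $C^4=aC^2-I$ and $(CD)^2=-b\,CD-I$ give
\begin{equation}\label{I4}
W_4-W_2=aC^3+b\,CDC.
\end{equation}

\section{Inequalities for real matrices}

\begin{lem}\label{Lkey}
In the notation of Section \ref{Sid}, let $C,D$ be real and $\kappa>0$. Let $f$ be a real linear functional on matrices such that
$$
f(W)=1,\qquad |f(W_i)|\le1\quad(1\le i\le5),\qquad |f(C^3)|<1,\qquad |f(CDC)|<1.
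$$
Then $f(W_4)=-1$ and $f(C^3)=f(CDC)=0$.
\end{lem}

\begin{proof}
All the numbers $f(\Delta_i)$ and $f(W+W_i)$ are nonnegative, and $f$ is strictly positive on the right-hand sides of (\ref{I1}) and (\ref{I2}). Hence $a>0$ and $b>0$.

Now $f$ is nonnegative on each of the five terms of (\ref{I3}), so it vanishes on each of them. In particular, $f(W_2)=f(W_4)=-1$ and $f(\Delta_3)=0$. The last equality means that $f(C^3)=f(CDC)$. Applying $f$ to (\ref{I4}), we get $\kappa f(C^3)=0$.
\end{proof}

\section{Arbitrary determinants}

We return to words. The next lemma shows that, under two sign conditions, a single maximum containing the pattern forces an exact algebraic relation.

\begin{lem}\label{Lword}
Let $x,x'$ be isospectral words, and let $u$ be any word, possibly empty. Suppose that $w=xxxx'xu$ is a single maximum for a real tuple such that
$$
\det P(x)>0,\qquad \det(P(x)-P(x'))<0.
$$
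Then $\tr P(xxxu)=0$.
\end{lem}

\begin{proof}
Assume (\ref{norm}). Then $|\det A_i|\le\rho(A_i)^2<1$ for all $i$. So $\delta=\sqrt{\det P(x)}$ lies in $(0,1)$ and $d=\det P(w)$ lies in $(-1,1)$. Put
$$
C=P(x)/\delta,\qquad D=P(x')/\delta,\qquad T=\delta^5P(u).
$$
The matrices $C,D$ are as in Section \ref{Sid}, with $\kappa>0$.

We have $WT=P(w)$, and each $W_iT$ is a product of length $|w|$. The matrices
$$
C^3T=\delta^2P(xxxu),\qquad CDCT=\delta^2P(xx'xu)
$$
have spectral radius less than $1$. All eight matrices have determinant $d$. By (\ref{norm}) and Lemma \ref{Lreal}, $|\tr(WT)|=1+d>0$, and the functional
$$
f(M)=\tr(MT)/\tr(WT)
$$
satisfies the assumptions of Lemma \ref{Lkey}. Thus $\tr(C^3T)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Suppose that a word containing $xxx\tilde xx$ is a single maximum for a real pair. After a cyclic shift it has the form $xxx\tilde xxu$. By general position and Lemma \ref{Lgen} we may assume that $\tr P(xxxu)\ne0$ and that the matrices
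$$
A,\qquad B,\qquad K=AB-BA,\qquad L=P(x)-P(\tilde x)
$$
are invertible. As $x$ is not a palindrome, it contains both letters. Lemma \ref{Lsign} gives $\det P(x)>0$ and $\det K<0$.

Traces of binary words are invariant under cyclic shifts and mirror images, so $\tr L=\tr(AL)=\tr(BL)=0$. The matrix $K$ satisfies the same three linear equations. These equations are independent, because $I,A,B$ are linearly independent when $K\ne0$. Hence $L=cK$ with a real $c\ne0$, and $\det L=c^2\det K<0$. Lemma \ref{Lword} now gives $\tr P(xxxu)=0$, a contradiction.

Taking $x=12$ and $x=21$ and passing to mirror images, we obtain four forbidden patterns of length $10$:
$$
1212122112,\qquad 2121211221,\qquad 2112212121,\qquad 1221121212.
$$
A word of length $N$ that is not forbidden avoids them in each of $\lfloor N/10\rfloor$ disjoint blocks. Since $1-4/2^{10}=255/256$, the bound follows.
\end{proof}

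\begin{proof}[Proof of Theorem \ref{T2}]
Lemma \ref{Lsign} is not available for $m>2$, so we use two blocks, one of which must have the right signs. Let
$$
x_1=1221,\qquad x_1'=2112,\qquad x_2=x_1x_1',\qquad x_2'=x_1'x_1.
$$
Each $x_j'$ is a cyclic shift of $x_j$. Put $q_j=x_jx_jx_jx_j'x_j$. We claim that the word $q_1q_2$, of length $20+40$, is a forbidden pattern.

Suppose that a word containing it is a single maximum for a real tuple. This word has cyclic shifts $q_1u_1$ and $q_2u_2$. In general position the matrices $A$, $B$ and $L_j=P(x_j)-P(x_j')$ are invertible, and $\tr P(x_jx_jx_ju_j)\ne0$, for $j=1,2$. The determinant of $P(x_j)$ is an even power of $\det(AB)$, so it is positive. Lemma \ref{Lword} therefore forces $\det L_1>0$ and $\det L_2>0$.

With $U=AB$ and $V=BA$ we have
$$
L_1=UV-VU,\qquad L_2=UVVU-VUUV.
$$
By Lemma \ref{Lsym} we can make $U$ and $V$ symmetric. Then $L_2$ is symmetric with zero trace, so $\det L_2\le0$, a contradiction. The bound on the fraction follows as before.
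\end{proof}

\section{Inequalities for complex matrices}

Let $C,D$ be complex matrices as in Section \ref{Sid}, and put
$$
G=ab+\kappa+2.
$$
The four Fricke polynomials of \cite[Section 8]{Vla24}, which follow directly from the Cayley--Hamilton theorem, take the form
\begin{equation}\label{Fr}
\begin{aligned}
\tr C^4&=a^2-2,&\qquad \tr (CD)^2&=b^2-2,\\
\tr C^2D^2&=-(G+\kappa),&\qquad \tr C^3D&=-G.
\end{aligned}
\end{equation}
By Lemma \ref{Lell}, comparing their spectral radii is a problem about ellipses.

\begin{lem}\label{Lcx}
Let $r>1$, $a,b\in E_r$, $\kappa=a+b$ and $G=ab+\kappa+2$. If $G+\kappa\in E_{r^2}$, then $G\in E_{r^2}$.
\end{lem}

\begin{proof}
Let $\phi$ be a real linear functional on $\Co$, and let $h$ be its maximum on $E_{r^2}$. By convexity it is enough to prove $\phi(G)\le h$. If $\phi(\kappa)\ge0$, this follows from $\phi(G+\kappa)\le h$. We shall prove it, without using the assumption on $G+\kappa$, on the whole compact set
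$$
Z=\{(a,b)\in E_r\times E_r:\ \phi(a+b)\le0\}.
$$

Take a point where $\phi(G)$ attains its maximum on $Z$. This function is affine in $a$ for fixed $b$, and in $b$ for fixed $a$. Moving first $a$ and then, if necessary, $b$ to the boundary of its admissible convex set, we may assume that either $\phi(\kappa)=0$ or both $a$ and $b$ lie on the boundary of $E_r$. Write
$$
a=rs+\bar s/r,\qquad b=rt+\bar t/r,\qquad |s|,|t|\le1.
$$

{\em Case 1: $\phi(1)\le0$.} We have
$$
G=\left(r^2st+\overline{st}/r^2\right)+2\left(1+\re(s\bar t)\right)+\kappa.
$$
The first term belongs to $E_{r^2}$, the second is a nonnegative real number, and $\phi(\kappa)\le0$. So $\phi(G)\le h$.

{\em Case 2: $\phi(1)>0$ and $(2+\re\kappa)\phi(\kappa)\le0$.} The point $z=(a-b)/2$ belongs to $E_r$. From $ab=\kappa^2/4-z^2$ and $\kappa^2=2\kappa\re\kappa-|\kappa|^2$ we get
$$
G=(2-z^2)+\tfrac12(2+\re\kappa)\kappa-\tfrac14|\kappa|^2.
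$$
The first term belongs to $E_{r^2}$ by (\ref{sq}), and the other two make nonpositive contributions to $\phi(G)$.

{\em Case 3: $\phi(1)>0$, $\phi(\kappa)<0$ and $\re\kappa<-2$.} This is the only remaining case, and in it $|s|=|t|=1$. Write $s=\sigma e^{i\theta}$ and $t=\sigma e^{-i\theta}$ with $|\sigma|=1$, choosing the sign of $\sigma$ so that $k=-2\cos\theta\in[0,2]$. For $z=r\sigma+\bar\sigma/r\in E_r$ we obtain
$$
\kappa=-kz,\qquad ab=z^2+k^2-4,\qquad G=z^2-kz+k^2-2.
$$
Since $k\re z>2$, we have $\re z>1$, and $\omega=k/(2\re z)$ lies in $(0,1)$. The relation $z^2+|z|^2=2z\re z$ gives
$$
G=(1-\omega)(z^2-2)+\omega\left(k^2-2-|z-k|^2\right).
$$
Here $\phi(z^2-2)\le h$ by (\ref{sq}). The last bracket is a real number not exceeding $2$, so the value of $\phi$ on it is at most $\phi(2)\le h$. Again $\phi(G)\le h$.
\end{proof}

\begin{lem}\label{Ldom}
If complex matrices $C$ and $D$ have equal traces and equal determinants, then
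$$
\rho(C^3D)\le\max\left\{\rho(C^4),\ \rho((CD)^2),\ \rho(C^2D^2)\right\}.
$$
\end{lem}

\begin{proof}
First let the determinants be $1$. Take any $r>1$ such that the right-hand side is at most $r^2$. Then $\rho(C^2)\le r$ and $\rho(CD)\le r$. By Lemma \ref{Lell} and (\ref{Fr}), $a,b\in E_r$ and $G+\kappa\in E_{r^2}$. Lemma \ref{Lcx} gives $G\in E_{r^2}$, that is, $\rho(C^3D)\le r^2$. The right-hand side is at least $1$, so we can let $r^2$ decrease to it.

Any nonzero determinant is reduced to $1$ by multiplying $C$ and $D$ by the same complex number. If the determinant is zero, apply the result to $C+\varepsilon I$ and $D+\varepsilon I$ and let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Apply Lemma \ref{Ldom} to $C=P(x)$ and $D=P(x')$. For each complex pair, one of the words $xxxx$, $xx'xx'$, $xxx'x'$ has normalized spectral radius at least that of $xxxx'$.

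It remains to check that none of them is isospectral to $xxxx'$. By Lemma \ref{Lgen} there are $A,B$ arbitrarily close to $I$ with $\det(C-D)\ne0$. Since $x'$ is a permutation of $x$, we can rescale $A$ and $B$ to have determinant $1$ and keep this property. Then $\kappa\ne0$, $a$ is close to $2$, and $b$ is close to $-2$. By (\ref{Fr}) the traces of the three words differ from $\tr C^3D$ by $(a+1)\kappa$, $(b+1)\kappa$ and $-\kappa$. All three numbers are nonzero.
\end{proof}

\section{The second word of length eight}

In this section we prove Theorem \ref{T4}. Let $\det A=\det B=1$, and put
$$
\xi=\tr A,\quad \eta=\tr B,\quad \zeta=\tr AB,\quad K=AB-BA,\quad \kappa=-\det K.
$$
The Cayley--Hamilton theorem and Section \ref{Sid}, with $C=AB$ and $D=BA$, give
\begin{equation}\label{kap}
\begin{gathered}
\tr A^2B^2=\xi\eta\zeta-\xi^2-\eta^2+2,\\
\kappa=\tr(AB)^2-\tr A^2B^2=\xi^2+\eta^2+\zeta^2-\xi\eta\zeta-4.
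\end{gathered}
\end{equation}

Up to multiples of $I$ we have $A^i=\alpha_iA$ and $B^i=\beta_iB$, where
$$
(\alpha_1,\alpha_2,\alpha_3)=(1,\xi,\xi^2-1),\qquad (\beta_1,\beta_2,\beta_3)=(1,\eta,\eta^2-1).
$$
Hence $B^jA^k=A^kB^j-\alpha_k\beta_jK$. Since $K$, $KA$ and $KB$ have zero trace, we also have $\tr(KB^lA^i)=\alpha_i\beta_l\tr(KBA)=-\alpha_i\beta_l\kappa$. Consequently,
$$
\tr A^iB^jA^kB^l=\tr A^{i+k}B^{j+l}+\kappa\,\alpha_i\alpha_k\beta_j\beta_l.
$$
For five products $M$ this allows us to write $\tr M-\tr A^3BAB^3=\kappa g$:
$$
\begin{array}{l|l}
M&g\\ \hline
A^3B^2AB^2& g_1=\xi^2-1\\
A^2BA^2B^3& g_2=\eta^2-1\\
A^4B^4& g_3=-(\xi^2-1)(\eta^2-1)\\
(A^2B^2)^2& g_4=\xi^2+\eta^2-1\\
(AB)^4& g_5=\zeta^2+\xi\eta\zeta-1
\end{array}
$$
The last row follows from the previous one and (\ref{kap}), because
$$
\tr(AB)^4-\tr(A^2B^2)^2=\kappa\left(\tr(AB)^2+\tr A^2B^2\right).
$$
For $A=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $B=A^{\mathsf T}$ the five differences are $3,3,-9,7,20$. So none of these products is isospectral to $A^3BAB^3$.

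Suppose that $11121222$ is a single maximum for a real pair, which we take in general position. By Lemma \ref{Lsign} we can rescale $A$ and $B$ separately so that $\det A=\det B=1$, and then $\kappa>0$. All six products contain four factors $A$ and four factors $B$, so the order of their spectral radii is unchanged. By Lemma \ref{Lell}, $|\tr M|<|\tr A^3BAB^3|$ for each $M$ in the table. Thus $g_1,\dots,g_5$ are all positive or all negative.

They cannot all be positive, since $g_3=-g_1g_2$. So they are negative. From $g_4<0$ we get $|\xi\eta|<1/2$. Then $g_5<0$ gives $\zeta^2-|\zeta|/2<1$, whence $|\zeta|<3/2$. By (\ref{kap}),
$$
\kappa<1+\tfrac94+\tfrac34-4=0.
$$
This contradiction proves Theorem \ref{T4}.

\section{Ties}

Some notion of strict maximum is unavoidable in our theorems, since for orthogonal matrices every word is an SMP. Under two sign conditions, however, the pattern $p$ is absent from all SMPs, unique or not.

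\begin{thm}\label{T5}
Let $S$ be a real tuple with $\det(AB)>0$ and $\det(AB-BA)<0$. Then no SMP for $S$ contains $p=1212122112$.
\end{thm}

\begin{proof}
Normalize so that $\rho(S)=1$. Since $AB-BA$ is invertible, the matrices have no common invariant line. For such a tuple there is a norm on the plane in which $\|A_i\|\le1$ for all $i$, see \cite[Section 2.1]{Jun09}. It suffices to prove that $\|P(p)\|<1$.

Comparing areas, we see that $|\det A|\le1$ and $|\det B|\le1$. If both were equalities, $A$ and $B$ would map the unit ball onto itself, so they would be orthogonal in some basis. They would be two rotations or two reflections, and $AB-BA$ would be zero or skew-symmetric. This contradicts $\det(AB-BA)<0$. So $\delta=\sqrt{\det(AB)}<1$.

Put $C=AB/\delta$ and $D=BA/\delta$, so that $\kappa>0$ and $P(p)=\delta^5W$. Suppose that $\|P(p)\|=1$. Choose a vector $e$ and a covector $\ell$, both of norm $1$, with $\ell P(p)e=1$. Lemma \ref{Lkey} applies to $f(M)=\delta^5\ell Me$. It shows that the nonzero covector $\ell C$ annihilates both $C^2e$ and $DCe$. Hence $DCe=\mu C^2e$ for some $\mu$, and
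$$
1=f(C^3DC)=\mu f(C^5)=\mu f(W_4)=-\mu.
$$
Thus $(C+D)Ce=0$. This is impossible, because $\det(C+D)=4-\det(C-D)=4+\kappa>0$.
\end{proof}

\section{Remarks and open questions}

The pattern $2121211221$ is the word $12121122$ with one letter added on each side. The latter word is the one that no double rotation can produce, as shown in \cite[Section 12]{Vla24}. So the analogy observed there does extend to patterns, at the cost of two letters.

The matrices in Theorem \ref{T2} have to be real: no binary word $q$ is a forbidden pattern for complex triples. To see this, let $U_1,U_2$ freely generate a subgroup of $SU(2)$, and let $U(u)$ be their product along a binary word $u$. Choose a unit vector $e$ that is not an eigenvector of any nontrivial element of this countable group. Put
$$
A_1=tU_1,\qquad A_2=tU_2,\qquad A_3=t^{-|q|}\,e\,(U(q)e)^*.
$$
For binary words $u_1,\dots,u_k$, possibly empty, the spectral radius of $P(u_13\dots u_k3)$ is the product of the numbers
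$$
t^{|u_j|-|q|}\,|\langle U(u_j)e,U(q)e\rangle|.
$$
If $t<1$ is close enough to $1$, such a number equals $1$ for $u_j=q$ and is less than $1$ otherwise. Words without the letter $3$ have spectral radius less than $1$. Hence $q3$ is a unique SMP.

For complex pairs we have not decided whether forbidden patterns exist, whether almost all words are forbidden, or whether $11121222$ is forbidden. For real pairs it would be interesting to know whether the number of words of length $N$ that are not forbidden grows subexponentially.

\end{document}
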